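# Multi-target linear shrinkage: the minimax rate in the number of targets, uniformly over exponentially many target sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oriol proved that the oracle of multi-target linear covariance shrinkage can be attained in quadratic mean under eighth moments, a dimension $p=O(n)$ and further conditions on the distribution and the targets. We construct an estimator that attains the same oracle under a uniform integrability condition of second order, for arbitrary targets. It does so simultaneously for $M$ sets of $N$ targets whenever $N+\log M=o(n)$, so the targets may be chosen from the data. With moments of order $q>2$, the squared distance to the oracles is $O\big(((N+\log M)/n)^{1-2/q}\big)$, and so is the regret of a selection rule against the best target set. We show that this rate is minimax. The rate holds in every dimension when the mean is known, and for $p=O(n)$ when it is unknown.

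## 1 Introduction and related work

When the dimension $p$ is comparable to the sample size $n$, the sample covariance $S$ is a noisy estimate of the population covariance $\Sigma$. Linear shrinkage replaces it by
$$c_0S+\sum_{i=1}^N c_iT^{(i)},$$
where the targets $T^{(i)}$ are symmetric matrices. For instance, if the variables fall into sectors, one may use the identity matrix of each sector. The best coefficients depend on $\Sigma$, and they define the *oracle*.

Ledoit and Wolf (2004) attained the oracle for the single target $I$ under eighth moments. Bodnar, Gupta and Parolya (2014) obtained almost sure convergence for one general target, with $4+\varepsilon$ moments in an independent components model. Utpala and Sriperumbudur (2024) gave oracle bounds for one fixed target under Bernstein-type conditions. Several targets were considered by Lancewicki and Aladjem (2014), Bartz, Höhne and Müller (2014) and Tong et al. (2018). Thornton (2026) studies the selection of a group-invariant target from a small library by held-out likelihood.

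The closest result is Theorem 2 of Oriol (2024). It proves convergence to the multi-target oracle in quadratic mean, without a rate, assuming:

- $p=O(n)$ and $N=o(n)$;
- bounded average eighth moments in the eigenbasis of $\Sigma$;
- a bounded fourth moment of $\langle XX^\top,T^{(i)}\rangle$ for each target;
- a decay condition on covariances between products of four distinct coordinates;
- a non-degeneracy condition.

That paper suggests from simulations that fewer moments should suffice. It also points out the lack of a general method for choosing the targets.

We keep the same oracle and, with a new estimator, improve this theorem in three ways.

1. **Hypotheses.** The last three conditions are removed. Eighth moments are replaced by uniform integrability of one quadratic form. The condition on $p$ is removed for a known mean and weakened to $pN=o(n^2)$ for an unknown mean.
2. **Rate.** We give finite-sample bounds with exponential confidence. The resulting rate $(N/n)^{1-2/q}$ is minimax.
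3. **Choice of targets.** The bounds hold uniformly over $M$ target sets, with $N$ replaced by $N+\log M$. This yields a selection rule with leading constant one and minimax regret.

We use tools from robust mean estimation: the directional counts of Lugosi and Mendelson (2019), the filter of Diakonikolas et al. (2019) and Steinhardt (2018), and the link between them (Hopkins, Li and Zhang 2020; Depersin and Lecué 2022). Cherapanamjeri et al. (2022) found the optimal rate for estimating a mean without a variance. Combined with the inequality behind our Lemma 1, their result would estimate the projection of $\Sigma$ on a *fixed* space of targets, and our lower bound adapts their rare-event construction. The oracle, however, projects $\Sigma$ on a *random* space containing $S$, with all its outliers. Estimating this projection from the same sample, with exponential confidence, is the main difficulty.

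Section 2 sets out the framework and Section 3 contains the estimator and the main theorem. Section 4 treats target selection, optimality and heavy tails, and Section 5 lists limitations. Full proofs are in the appendices.

## 2 Notation, definitions and hypotheses

**Notation 1 (Observations).** The vectors $X_1,\dots,X_n$, $n\ge2$, are i.i.d. copies of $X\in\mathbb R^p$, with mean $\mu$ and covariance $\Sigma$. We set $\kappa=0$ if $\mu$ is known and $\kappa=1$ otherwise. In asymptotic statements every object may depend on $n$. The letter $C$ denotes absolute constants that may change from line to line.

**Notation 2 (Norm).** $H$ is the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)/p$ and the associated norm $\|\cdot\|$. The projection $\mathcal P_+$ on the positive semi-definite cone is 1-Lipschitz.

**Definition 1 (Empirical covariance).** For a known mean, $S=\frac1n\sum_i(X_i-\mu)(X_i-\mu)^\top$. For an unknown mean, $S=\frac1{n-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. The empirical covariance of a subsample is given by the same formula applied to that subsample.

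**Definition 2 (Target space).** A set of targets is identified with its span, a deterministic subspace $V\subset H$. We write $P$ for the orthogonal projection on $V$, $Q=\mathrm{Id}-P$, and $\Pi_V$ for the orthogonal projection on $V+\mathbb RS$. We consider $M\ge1$ spaces $V_1,\dots,V_M$ of dimension at most $N$, where $N\ge1$, and put
$$D=N+\log M .$$

**Definition 3 (Tail modulus).** Let $W=(X-\mu)^\top\Sigma(X-\mu)/p$, so that $\mathbb EW=\|\Sigma\|^2$. Define
$$\omega(\varepsilon)=\inf_{t>0}\{\varepsilon t+\mathbb E(W-t)_+\},\qquad r(x)=\omega\Big(\frac xn\Big)+\kappa\,\frac{xp}{n^2}\,\|\Sigma\|^2 .$$

The function $\omega$ is nondecreasing, and its definition gives
$$\omega(a\varepsilon)\le a\,\omega(\varepsilon)\quad(a\ge1),\qquad \omega(\varepsilon)\ge\min(\varepsilon,1)\|\Sigma\|^2. \tag{1}$$

Our finite-sample upper bounds require only that $\Sigma$ exist. The following assumptions make them tend to zero.

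**Assumption 1 (Integrability).** The variables $W$, indexed by $n$, are uniformly integrable.

**Assumption 2 (Number of targets).** $D=o(n)$.

**Assumption 3 (Dimension).** If the mean is unknown, $pD=o(n^2)$.

For $q>2$, let $\mathcal C_q(K)$ be the class of laws for which the coordinates $y_i$ of $X-\mu$, in some orthonormal eigenbasis of $\Sigma$, satisfy
$$\frac1p\sum_{i=1}^p(\mathbb E|y_i|^q)^{4/q}\le K .$$
Since $W=p^{-1}\sum_i(\mathbb Ey_i^2)y_i^2$, Minkowski's inequality gives $\mathbb EW^{q/2}\le K^{q/2}$ on this class. Hence Assumption 1 holds. The choice $t=K\varepsilon^{-2/q}$ gives $\omega(\varepsilon)\le2K\varepsilon^{1-2/q}$, and so
$$r(D)\le2K\Big(1+\kappa\frac pn\Big)\Big(\frac Dn\Big)^{1-2/q}\qquad(D\le n). \tag{2}$$

The eighth moment bound $K_2$ of Oriol (2024) places the law in $\mathcal C_8(16\sqrt{K_2})$. The hypotheses of that paper therefore imply Assumptions 1 to 3 with $M=1$.

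## 3 Oracle and proposed estimator

The combination of $S$ and the targets closest to $\Sigma$ is $\Pi_V\Sigma$. As in Oriol (2024), the **oracle** is
$$\Sigma_V^*=\mathcal P_+(\Pi_V\Sigma).$$
We will replace $\Sigma$ in this formula by a statistic $F_V$. It needs to be accurate only in the directions of $V+\mathbb RS$. The construction uses the following standard robust average. Ties are always broken by a fixed measurable rule.

**Definition 4 (Filter).** Given $x_1,\dots,x_k\in H$, start from weights $w_j=1$ and repeat the following round.

- Compute the weighted mean $m_w$ and $\Lambda_w^2=\max_{\|T\|=1}\sum_jw_j\langle x_j-m_w,T\rangle^2$. Stop if $\Lambda_w=0$.
- For a maximizer $T$, put $\tau_j=\langle x_j-m_w,T\rangle^2$. Replace $w_j$ by $w_j(1-\tau_j/\max_{i:w_i>0}\tau_i)$. Stop if now $\sum_jw_j<3k/4$.

The output $\operatorname{Filt}(x_1,\dots,x_k)$ is the mean $m_w$ of the round with the smallest $\Lambda_w$. Each update sets a positive weight to zero, so there are at most $k$ rounds.

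**Definition 5 (Bona fide estimator).** Fix an integer $h\ge9$. If $n<130h$, set $F_V=0$. Otherwise proceed as follows.

1. *Blocks.* Let $k=64h$ and $b=\lfloor n/(k+1)\rfloor\ge2$. Split the sample into blocks $1,\dots,k$ of size $b_j=b$ and a block $0$ of size $b_0=n-kb$. Let $B_j$ be their empirical covariances, and put
$$\bar S=\sum_{j=0}^k\frac{b_j}nB_j,\qquad d=\|Q\bar S\| .$$

2. *Robust averages.* Let $G=\operatorname{Filt}(B_1,\dots,B_k)$ and $G_V=\operatorname{Filt}(PB_1,\dots,PB_k)$.

3. *Balanced exchange.* Among the pairs $(B_1,B_2),\dots,(B_{k-1},B_k)$, keep the $h$ pairs whose differences have the smallest norms. Add these differences one at a time, giving each a sign that makes its inner product with the current sum nonpositive. Let $I$ and $J$ be the sets of blocks entering with sign $+$ and $-$, and put
$$\Delta=\Delta_{I,J}=\frac bn\Big(\sum_{j\in I}B_j-\sum_{j\in J}B_j\Big).$$

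4. *Validation.* Put
$$\hat\alpha=\tfrac12\operatorname*{med}_{j\in I}\langle B_j,Q(\bar S-\Delta)\rangle+\tfrac12\operatorname*{med}_{j\in J}\langle B_j,Q(\bar S+\Delta)\rangle .$$
Let $\gamma=(\hat\alpha-\langle G,Q\bar S\rangle)/d^2$ if $d>0$ and $\|\Delta\|\le8d$, and $\gamma=0$ otherwise. Set
$$F_V=G_V+QG+\gamma\,Q\bar S .$$

The **bona fide** estimator is $\hat\Sigma_V=\mathcal P_+(\Pi_VF_V)$.

Like the oracle, $\hat\Sigma_V$ is a linear combination of $S$ and the targets, followed by $\mathcal P_+$. It does not use $q$, $K$ or $\omega$. It requires polynomially many arithmetic operations and eigendecompositions.

Let $\eta=\|S-\bar S\|$. This quantity does not depend on $V$, and it is zero for a known mean. Appendix A shows that
$$\mathbb E\eta^2\le C\kappa\,\frac{hp}{n^2}\|\Sigma\|^2. \tag{3}$$

**Theorem 1 (Deviation from the oracle).** *Let $h\ge9$, $n\ge130h$ and $\dim V\le3h$. For every $\lambda\ge1$, with probability at least $1-\lambda^{-h/3}$,*
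$$\|\hat\Sigma_V-\Sigma_V^*\|\le\|\Pi_V(F_V-\Sigma)\|\le C\big(\lambda\sqrt{\omega(h/n)}+\eta\big).$$

The proof starts from the fact that $\bar S-\Delta$ does not involve the blocks in $I$, and $\bar S+\Delta$ does not involve those in $J$. Each matrix can thus be tested on held-out blocks, and their average is $\bar S$. This estimates the coordinate of $\Sigma$ along $Q\bar S$ unless $d$ is much smaller than $\|\Delta\|$. A small-ball inequality shows that such a cancellation is exponentially unlikely, except when the noise is so low that $G$ already estimates all of $\Sigma$.

Our main result follows by a union bound.

**Theorem 2 (Uniform loss convergence).** *Take $h=\max(9,N,\lceil\log M\rceil)$. For all $n$ and $p$, every law with finite covariance and all $V_1,\dots,V_M$ of dimension at most $N$,*
$$\mathbb E\max_{m\le M}\|\hat\Sigma_{V_m}-\Sigma^*_{V_m}\|^2\le C\,r(D),$$
$$\mathbb E\max_{m\le M}\Big|\|\hat\Sigma_{V_m}-\Sigma\|^2-\|\Sigma^*_{V_m}-\Sigma\|^2\Big|\le C\big(r(D)+\|\Sigma\|\sqrt{r(D)}\big).$$
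*Under Assumptions 1 to 3 both bounds tend to zero. On $\mathcal C_q(K)$, for $D\le n$, the first is at most*
$$CK\Big(1+\kappa\frac pn\Big)\Big(\frac{N+\log M}{n}\Big)^{1-2/q}.$$

The case $M=1$ gives both conclusions of Oriol's Theorem 2 for $\hat\Sigma_V$. When $p=O(n)$, the squared distance to the oracle is $O((N/n)^{3/4})$ under eighth moments and $O((N/n)^{1/2})$ under fourth moments. For larger $M$, the maximum inside the expectation allows the index $m$ to be any function of the data.

## 4 Target set impact and heavy tails

Oriol (2024) explores the choice of targets, their number and the effect of heavy tails by simulation. We address the same questions theoretically.

### 4.1 Choosing the targets

For a tuple $\mathbf m$ of indices, let $V_{\mathbf m}$ be the sum of the corresponding spaces. Abbreviate $\Pi_{\mathbf m}=\Pi_{V_{\mathbf m}}$ and $F_{\mathbf m}=F_{V_{\mathbf m}}$, with $h$ as in Theorem 2. Let $\bar F$ minimize
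$$F\mapsto\max_{\mathbf m\in\{1,\dots,M\}^3}\|\Pi_{\mathbf m}(F-F_{\mathbf m})\|$$
over $V_1+\dots+V_M+\mathbb RS$, on which this function is continuous and coercive. Define
$$\hat m\in\arg\max_m\|\Pi_m\bar F\|,\qquad\tilde m\in\arg\max_m\|\Pi_{\hat m,m}\bar F\|,\qquad\hat\Sigma^{\rm sel}=\mathcal P_+(\Pi_{\hat m,\tilde m}\bar F).$$
This estimator uses at most $2N$ targets. The two-step choice follows the star algorithm of Audibert (2007), and its analysis follows Liang, Rakhlin and Sridharan (2015).

**Theorem 3 (Target selection).** *In the setting of Theorem 2,*
$$\mathbb E\Big[\|\hat\Sigma^{\rm sel}-\Sigma\|^2-\min_{m\le M}\ \min_{c\in\mathbb R,\,T\in V_m}\|cS+T-\Sigma\|^2\Big]_+\le C\,r(D).$$

For example, consider all sets of $N$ targets from a dictionary of $N'$ matrices. Then $D\le2N\log(eN'/N)$. The dictionary may contain $e^{o(n/N)}$ matrices, and they need not be linearly independent.

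### 4.2 The price of a large target set

**Theorem 4 (Lower bound).** *Let $q>2$, $K>0$ and $L=\min(n,\,N-1+\lfloor\log_2M\rfloor)$. Suppose that $L\ge1$ and $p\ge2n^{1-2/q}L^{2/q}$. There are spaces $V_1,\dots,V_M$ of dimension at most $N$, and a finite family of centered laws in $\mathcal C_q(K)$ with $\Sigma\in\bigcup_mV_m$, such that every estimator $\tilde\Sigma$ satisfies*
$$\mathbb E\|\tilde\Sigma-\Sigma\|^2\ge\frac{K}{1152\,q^2}\Big(\frac Ln\Big)^{1-2/q}$$
*for at least one law of the family.*

In this family the best oracle equals $\Sigma$. Suppose that $D\le n$, so that $L\ge D/3$, and that either the mean is known or $p=O(n)$. In the range of Theorem 4, the rate (2) is then minimax over $\mathcal C_q(K)$ for worst-case targets. This holds for the distance to the oracle when $M=1$, and for the regret in Theorem 3 for every $M$. Taking $p=2n$ shows that Assumption 2 is necessary for these guarantees.

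More targets are allowed when the data have little variance along them. Put $v_V=\mathbb E\|P(S-\Sigma)\|^2$.

**Proposition 1 (More targets than observations).** *Take $h=9$ and $n\ge1170$. For $V$ of any dimension,*
$$\mathbb E\|\hat\Sigma_V-\Sigma_V^*\|^2\le C\,(r(1)+v_V).$$

For Gaussian data, $\operatorname{Var}\langle S,T\rangle=2\operatorname{Tr}(T\Sigma T\Sigma)/(p^2(n-\kappa))$. With a bounded spectrum this gives $v_V=O(N/(np))$, so $N=o(np)$ targets are admissible.

### 4.3 Heavy tails

Assumption 1 covers multivariate Student laws with any fixed $\nu>2$ degrees of freedom and bounded $\|\Sigma\|$. The simulations of Oriol (2024) place the limit for the estimator of that paper near $\nu=3$. In the form analysed there, that estimator is $\mathcal P_+(PS+c\,QS)$ with a data-dependent $c$. No estimator of this form converges under our hypotheses alone.

**Proposition 2 (Failure of plug-in coordinates).** *For $p=n$ there are a law in $\mathcal C_4(48)$ and a space $V$ of dimension two such that, for every random $c$,*
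$$\mathbb E\|\mathcal P_+(PS+c\,QS)-\Sigma_V^*\|^2\ge\frac{(n-1)^2}{2n^2}.$$

## 5 Limitations

The observations are i.i.d. The constants are large and have not been optimized, and we make no claim about performance at small sample sizes. The selection rule enumerates triples of target sets, and its benchmark is the best linear combination before $\mathcal P_+$ is applied. For an unknown mean, we do not know whether the second term of $r(D)$ is needed when $p\gg n$.

## 6 Conclusion

The multi-target oracle can be attained with any moment of order $q>2$, with no condition on the targets or on the dependence between coordinates. The minimax cost of fitting $N$ targets, chosen among $M$ candidate sets, is of order $((N+\log M)/n)^{1-2/q}$.

## Appendix A Unknown mean formulas

By translation we assume $\mu=0$ from now on. Put $Y_{il}=X_iX_l^\top+X_lX_i^\top$. The empirical covariance of a sample of size $m\ge2$ equals
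$$\frac1m\sum_iX_iX_i^\top-\frac{\kappa}{m(m-1)}\sum_{i<l}Y_{il}. \tag{4}$$
The $Y_{il}$, $i<l$, are centered and pairwise uncorrelated. They satisfy
$$\mathbb E\langle Y_{il},T\rangle^2=\frac{4\operatorname{Tr}(T\Sigma T\Sigma)}{p^2}\le4\|\Sigma\|^2\|T\|^2,\qquad\mathbb E\|Y_{il}\|^2=\frac{2(\operatorname{Tr}\Sigma)^2+2\operatorname{Tr}\Sigma^2}p\le4p\|\Sigma\|^2. \tag{5}$$

Apply (4) to the whole sample and to each block. The terms $X_iX_i^\top$ cancel, leaving $S-\bar S=\kappa\sum_{i<l}c_{il}Y_{il}$. Here $c_{il}=\frac1{n(b_j-1)}-\frac1{n(n-1)}$ if $i$ and $l$ both lie in block $j$, and $c_{il}=-\frac1{n(n-1)}$ if they lie in different blocks. Thus
$$\sum_{i<l}c_{il}^2\le\sum_{j=0}^k\frac{b_j}{2n^2(b_j-1)}+\frac1{2n(n-1)}\le\frac{k+2}{n^2}.$$
Together with (5), this proves (3).

## Appendix B Theoretical proofs

The upper bounds are trivial if $\Sigma=0$, so assume $\Sigma\ne0$. In B.1 to B.5 we have $n\ge130h$, and hence $n/b\le\frac32(k+1)\le100h$. Let $\xi_j=B_j-\Sigma$ for $1\le j\le k$. These matrices are i.i.d. Let $s$ be the $h$-th largest of the norms $\|\xi_j\|$.

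### B.1 Moments of the blocks

**Lemma 1.** *For all $T\in H$, $\ \mathbb E|\langle\xi_1,T\rangle|\le40\sqrt{\omega(h/n)}\,\|T\|$.*

*Proof.* Let $\|T\|=1$. We solve a Lyapunov equation, as is done for the quantum Fisher information (Braunstein and Caves 1994). Work in an eigenbasis of $\Sigma$, with eigenvalues $\ell_i$. Put $A_{ij}=2T_{ij}/(\ell_i+\ell_j)$ if $\ell_i\ell_j>0$, and $A_{ij}=0$ otherwise.

Almost surely $X$ lies in the range of $\Sigma$, and then $X^\top TX=X^\top\Sigma AX$. By Cauchy–Schwarz,
$$\langle XX^\top,T\rangle^2\le W\cdot\frac{X^\top A\Sigma AX}p,\qquad\mathbb E\frac{X^\top A\Sigma AX}p=\frac1p\sum_{i,j}\ell_i\ell_jA_{ij}^2\le1 .$$
So $\langle XX^\top,T\rangle=\Gamma\sqrt W$ for a variable $\Gamma$ with $\mathbb E\Gamma^2\le1$. For $t>0$, write
$$\Gamma\sqrt W=\Gamma\min(\sqrt W,\sqrt t)+\Gamma(\sqrt W-\sqrt t)_+ .$$
The first term has variance at most $t$. The second has first absolute moment at most $\sqrt{\mathbb E(W-t)_+}$. The centered average of $b$ copies of $\Gamma\sqrt W$ therefore has first absolute moment at most
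$$\inf_{t>0}\Big(\sqrt{t/b}+2\sqrt{\mathbb E(W-t)_+}\Big)\le\sqrt{5\,\omega(1/b)} .$$
By (5) and (1), the second term of (4), with $m=b$, has second moment at most $2\|\Sigma\|^2/(b(b-1))\le2\omega(1/b)$ in the direction $T$. We conclude from $\sqrt5+\sqrt2\le4$ and $\omega(1/b)\le100\,\omega(h/n)$. ∎

In B.3 to B.5, $\delta>0$ is any number such that
$$\mathbb E|\langle\xi_1,T\rangle|\le\delta\|T\|\quad(T\in H),\qquad\mathbb E\|P\xi_1\|\le\sqrt h\,\delta. \tag{6}$$
If $g$ is an independent standard Gaussian vector of $V$, Lemma 1 gives
$$\mathbb E\|P\xi_1\|=\sqrt{\pi/2}\ \mathbb E|\langle\xi_1,g\rangle|\le40\sqrt{(\pi/2)\dim V\,\omega(h/n)} .$$
So $\delta=120\sqrt{\omega(h/n)}$ satisfies (6) when $\dim V\le3h$.

### B.2 The filter

The next lemma is known up to constants (Hopkins, Li and Zhang 2020). We include a proof for our version of the algorithm.

**Lemma 2.** *Let $k=64h$, $\theta\in H$ and $\rho>0$. Suppose that, for every unit $T$, at most $2h$ indices satisfy $|\langle x_j-\theta,T\rangle|>\rho$. Then $\|\operatorname{Filt}(x_1,\dots,x_k)-\theta\|\le86\rho$.*

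*Proof.* Translate so that $\theta=0$. Let $\Theta$ be a positive semi-definite operator on $H$ with trace one, and let $g\sim\mathcal N(0,\Theta)$. If $\langle x_j,\Theta x_j\rangle>64\rho^2$, each of the events $|\langle x_j,g\rangle|\le2\rho$ and $\|g\|>2$ has probability at most $1/4$. In that case $|\langle x_j,g\rangle|>\rho\|g\|$ with probability at least $1/2$. Taking expectations in the hypothesis shows that there are at most $4h$ such indices $j$.

Thus for each $\Theta$ there is $u\in[0,1]^k$ with $\sum_j(1-u_j)\le4h$ and $\sum_ju_j\langle x_j,\Theta x_j\rangle\le64k\rho^2$. By the minimax theorem for bilinear functions on compact convex sets, a single $u$ works for all $\Theta$. The set $\mathcal J=\{j:u_j\ge1/2\}$ then satisfies
$$|\mathcal J^c|\le k/8,\qquad\sum_{j\in\mathcal J}\langle x_j,T\rangle^2\le a^2:=128k\rho^2\quad(\|T\|=1).$$

At the start of any round, $\beta:=\sum_{j\in\mathcal J}w_j\ge5k/8$. Moreover
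$$\beta m_w=\sum_{j\in\mathcal J}w_jx_j+\sum_{j\notin\mathcal J}w_j(x_j-m_w),$$
so Cauchy–Schwarz gives
$$\sqrt\beta\,\|m_w\|\le a+\Lambda_w/2. \tag{7}$$
If $\Lambda_w>10a$, then $(\sum_{j\in\mathcal J}w_j\tau_j)^{1/2}\le a+\sqrt\beta\|m_w\|\le0.7\Lambda_w$. Since $\sum_jw_j\tau_j=\Lambda_w^2$, the round removes less weight from $\mathcal J$ than from $\mathcal J^c$.

As long as all rounds are of this kind, the total weight removed is at most $k/4$, and the algorithm continues. Since it terminates, some round has $\Lambda_w\le10a$. By (7), the output has norm at most $6a/\sqrt{5k/8}\le86\rho$. ∎

### B.3 Directional counts

**Lemma 3.** *Let $\lambda\ge2$ and $\rho_j=\max(\lambda\delta,3\|\xi_j\|/\sqrt h)$. Outside an event of probability at most $C^h\lambda^{-h/2}$, for every unit $T$, fewer than $h$ indices satisfy $|\langle\xi_j,T\rangle|>\rho_j$. The same statement holds with $P\xi_j$ in place of $\xi_j$ throughout.*

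*Proof.* We combine the perceptron bound (Novikoff 1962) with sample compression (Littlestone and Warmuth 1986). Suppose that the inequality holds for some unit $T$ and all $j$ in a set $\mathcal J$ of size $h$. Choose signs so that $z_j=\pm\xi_j/\rho_j$ satisfies $\langle z_j,T\rangle>1$ for $j\in\mathcal J$. Note that $\|z_j\|\le a:=\sqrt h/3$.

Start from $u_0=0$. While some $j\in\mathcal J$ has $\langle z_j,u_t\rangle\le\|u_t\|/2$, set $u_{t+1}=u_t+z_j$. Then $\|u_{t+1}\|^2\le(\|u_t\|+\frac12)^2+a^2$, and by induction
$$t\le\langle u_t,T\rangle\le\|u_t\|\le t/2+a\sqrt t .$$
The procedure therefore ends after at most $4a^2\le h/2$ steps. The final vector has the form $u=\sum_jn_j\xi_j/\rho_j$, with integers satisfying $\sum_j|n_j|\le h/2$. At least $h/2$ indices $j$ have $n_j=0$ and
$$|\langle\xi_j,u\rangle|>\lambda\delta\|u\|/2 .$$

Now fix the integers $(n_j)$ and this set of indices. There are at most $2^k\,2^{k+h}\,2^k\le C^h$ choices. Since $\rho_j$ depends only on $\xi_j$, the vector $u$ is independent of the $\xi_j$ with $n_j=0$. Given $u$, the displayed events are independent, and each has probability at most $2/\lambda$ by (6). A union bound concludes. We used only the first part of (6), which also holds for $P\xi_1$. ∎

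### B.4 A small-ball inequality

**Lemma 4.** *For $\lambda\ge2$, outside an event of probability at most $C^h\lambda^{-h/3}$,*
$$s\le\max\Big(\lambda\sqrt h\,\delta,\ \frac{4nd}{b\sqrt h}\Big). \tag{8}$$

*Proof.* We use characteristic functions, in the spirit of Esseen (1968). We also use Gaussian concentration (Boucheron, Lugosi and Massart 2013, Theorem 5.6). It states that, for a standard Gaussian vector $g$ and a real $a$-Lipschitz function $f$,
$$\mathbb P(|f(g)-\mathbb Ef(g)|>x)\le2e^{-x^2/(2a^2)}.$$
In particular, $f(g)-\mathbb Ef(g)$ has $L^h$ norm at most $Ca\sqrt h$.

Put $Z=nd/b=\|Q(x_0+\sum_{j=1}^k\xi_j)\|$, where $x_0=k\Sigma+(b_0/b)B_0$ is independent of the $\xi_j$. Fix a set $\mathcal J$ of $h$ indices and a number $u=\nu\sqrt h\,\delta$ with $\nu\ge2$. Consider the event
$$\mathcal E(u,\mathcal J)=\{Z\le\sqrt h\,u/2\ \text{ and }\ \|\xi_j\|\ge u\text{ for all }j\in\mathcal J\}.$$
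Let $t=2\sqrt{\log\nu}/u$, let $g$ be standard Gaussian in $H$, and define
$$\varphi(g)=\mathbb E_\xi\big[e^{it\langle g,Q\xi_1\rangle}\mathbf 1\{\|\xi_1\|\ge u\}\big].$$
On $\mathcal E(u,\mathcal J)$ we have $e^{-t^2Z^2/2}\ge\nu^{-h/2}$. Apply the identity $e^{-t^2\|z\|^2/2}=\mathbb E_ge^{it\langle g,z\rangle}$, factor by independence, and bound by one the modulus of each factor outside $\mathcal J$. This gives
$$\mathbb P(\mathcal E(u,\mathcal J))\le\nu^{h/2}\,\mathbb E\Big[e^{-t^2Z^2/2}\prod_{j\in\mathcal J}\mathbf 1\{\|\xi_j\|\ge u\}\Big]\le\nu^{h/2}\,\mathbb E_g|\varphi(g)|^h .$$

If $\|\xi_1\|\ge u$ and $\|P\xi_1\|\le u/\sqrt2$, then $\|Q\xi_1\|^2\ge u^2/2$. By the second part of (6),
$$0\le\mathbb E_g\varphi(g)\le e^{-t^2u^2/4}+\mathbb P(\|P\xi_1\|>u/\sqrt2)\le\frac{1+\sqrt2}\nu .$$
By the first part of (6), $\varphi$ is $t\delta$-Lipschitz. Concentration of its real and imaginary parts yields
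$$(\mathbb E_g|\varphi(g)|^h)^{1/h}\le\frac3\nu+C\sqrt h\,t\delta\le\frac{C\sqrt{\log\nu}}\nu .$$
Therefore $\mathbb P(\mathcal E(u,\mathcal J))\le C^h\nu^{-h/3}$.

If (8) fails, there is an integer $i\ge0$ such that $u=2^i\lambda\sqrt h\,\delta$ satisfies $u\le s<2u$. Then $Z<\sqrt h\,s/4<\sqrt h\,u/2$, so $\mathcal E(u,\mathcal J)$ occurs for some $\mathcal J$. Summing over $i$ and over the at most $2^k$ sets $\mathcal J$ proves the lemma. ∎

### B.5 Proof of Theorem 1

We prove that, for any $V$ and any $\delta$ satisfying (6),
$$\mathbb P\big(\|\Pi_V(F_V-\Sigma)\|>C(\lambda\delta+\eta)\big)\le\lambda^{-h/3}\qquad(\lambda\ge1). \tag{9}$$
The theorem then follows from B.1 and the Lipschitz property of $\mathcal P_+$.

**The good event.** Let $\lambda\ge2$. We require the conclusions of Lemmas 3 and 4, together with the following two properties.

(a) Fewer than $h$ indices satisfy $\|P\xi_j\|>\lambda\sqrt h\,\delta$.

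(b) For all disjoint $I,J\subset\{1,\dots,k\}$ of size $h$,
$$\Big|\operatorname*{med}_{j\in I}\langle\xi_j,Q(\bar S-\Delta_{I,J})\rangle\Big|\le\lambda\delta\,\|Q(\bar S-\Delta_{I,J})\| .$$

By Markov's inequality and independence, (a) fails with probability at most $2^k\lambda^{-h}$. For fixed $I$ and $J$, the matrix $\bar S-\Delta_{I,J}$ is independent of $(\xi_j)_{j\in I}$. A violation of (b) requires at least $h/2$ of the terms to exceed the bound in absolute value. So (b) fails with probability at most $3^k2^h\lambda^{-h/2}$.

All the requirements thus hold outside an event of probability at most $C_0^h\lambda^{-h/3}$, for an absolute constant $C_0\ge1$. We work on the event where they hold.

**The robust averages.** Fewer than $h$ indices have $\|\xi_j\|>s$. By Lemma 3, Lemma 2 applies to $(B_j)$ with $\theta=\Sigma$ and $\rho=\max(\lambda\delta,3s/\sqrt h)$. Using (8) and $n/b\le100h$,
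$$\|G-\Sigma\|\le86\max(\lambda\delta,3s/\sqrt h)\le C(\lambda\delta+d). \tag{10}$$
In the same way, Lemma 3 and (a) give $\|G_V-P\Sigma\|\le258\lambda\delta$.

**The direction $Q\bar S$.** Fewer than $h$ of the $32h$ pairs contain a block with $\|\xi_j\|>s$. Each selected difference therefore has norm at most $2s$, and the choice of signs gives
$$\|\Delta\|\le2\frac bn\sqrt h\,s. \tag{11}$$
Put $R=F_V-\Sigma$. We claim that
$$\|PR\|\le C\lambda\delta,\qquad|\langle R,Q\bar S\rangle|\le C\lambda\delta\,d,\qquad\|R\|\le C(\lambda\delta+d). \tag{12}$$
The first bound holds because $PR=G_V-P\Sigma$. For the other two we distinguish two cases.

Suppose that $d=0$ or $\|\Delta\|>8d$, so that $\gamma=0$. Then (8) and (11) force $s\le\lambda\sqrt h\,\delta$. The first inequality in (10) gives $\|R\|\le C\lambda\delta$, and (12) follows.

In the remaining case $\langle F_V,Q\bar S\rangle=\hat\alpha$. Applying (b) to $(I,J)$ and to $(J,I)$ gives
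$$|\langle R,Q\bar S\rangle|=|\hat\alpha-\langle\Sigma,Q\bar S\rangle|\le\lambda\delta(d+\|\Delta\|)\le9\lambda\delta\,d .$$
The matrices $R$ and $G-\Sigma$ have the same component orthogonal to $V+\mathbb R\bar S$. The last bound in (12) now follows from the first two and (10).

**From $\bar S$ to $S$.** If $d\le2\eta$, then $\|\Pi_VR\|\le\|R\|\le C(\lambda\delta+\eta)$. If $d>2\eta$, then $\|QS\|\ge d/2>0$, and (12) gives
$$\|\Pi_VR\|\le\|PR\|+\frac{|\langle R,QS\rangle|}{\|QS\|}\le\|PR\|+\frac2d\big(|\langle R,Q\bar S\rangle|+\eta\|R\|\big)\le C(\lambda\delta+\eta).$$
Replacing $\lambda$ by $2C_0^3\lambda$ proves (9). ∎

### B.6 Proof of Theorem 2

We first show that any collection of at most $e^{3h}$ spaces, each of dimension at most $3h$, satisfies
$$\mathbb E\max_V\|\Pi_V(F_V-\Sigma)\|^2\le C\,r(h). \tag{13}$$
If $n<130h$, the left side is at most $\|\Sigma\|^2\le130\,\omega(h/n)$ by (1). Otherwise, Theorem 1 and $h\ge9$ give, for $\lambda\ge e^9$,
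$$\mathbb P\Big(\max_V\|\Pi_V(F_V-\Sigma)\|-C\eta>C\lambda\sqrt{\omega(h/n)}\Big)\le(e^9/\lambda)^{h/3}\le(e^9/\lambda)^3 .$$
Integrating this tail and using (3) proves (13).

Since $h\le9D$, (1) gives $r(h)\le9r(D)$. As $\mathcal P_+$ is 1-Lipschitz, the first bound of the theorem follows.

For the second, note that $\|\Sigma_V^*-\Sigma\|\le\|\Pi_V\Sigma-\Sigma\|\le\|\Sigma\|$. With $x=\|\hat\Sigma_V-\Sigma_V^*\|$, the two losses therefore differ by at most $x^2+2\|\Sigma\|x$. Take the maximum over $V$ and apply Cauchy–Schwarz.

Under Assumption 1, $\|\Sigma\|^2=\mathbb EW$ is bounded, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ uniformly in $n$. Assumptions 2 and 3 then give $r(D)\to0$. The last assertion is (2). ∎

### B.7 Proof of Theorem 3

Let $x=\max_{\mathbf m}\|\Pi_{\mathbf m}(F_{\mathbf m}-\Sigma)\|$, the maximum being over triples. By (13), $\mathbb Ex^2\le Cr(D)$. Compare $\bar F$ with the projection of $\Sigma$ on the space over which it is optimized. This gives $\|\Pi_{\mathbf m}(\bar F-\Sigma)\|\le2x$ for every triple.

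Fix $m$ and $f\in V_m+\mathbb RS$. Put
$$\hat f=\Pi_{\hat m}\bar F,\qquad g=\Pi_{\hat m,m}\bar F,\qquad\tilde f=\Pi_{\hat m,\tilde m}\bar F,\qquad\psi(u)=\|\bar F-u\|^2 .$$
The choices of $\hat m$ and $\tilde m$ give $\psi(\tilde f)\le\psi(g)\le\psi(\hat f)\le\psi(f)$. Let $a=(\psi(f)-\psi(\tilde f))^{1/2}$. By Pythagoras,
$$\|f-g\|^2=\psi(f)-\psi(g),\quad\|g-\hat f\|^2=\psi(\hat f)-\psi(g),\quad\|\hat f-\tilde f\|^2=\psi(\hat f)-\psi(\tilde f).$$
Each is at most $a^2$, so $\|\tilde f-f\|\le3a$. Since $\tilde f-f$ lies in the range of $\Pi_{\hat m,\tilde m,m}$,
$$\|\tilde f-\Sigma\|^2-\|f-\Sigma\|^2=-a^2+2\langle\tilde f-f,\bar F-\Sigma\rangle\le-a^2+12ax\le36x^2 .$$
Applying $\mathcal P_+$ to $\tilde f$ does not increase its distance to $\Sigma$. Take the supremum over $m$ and $f$, then the expectation. ∎

### B.8 Proof of Theorem 4

**The laws.** Let $\beta=\lfloor\frac p{2n}(n/L)^{2/q}\rfloor\ge1$. Since $2L\beta\le p$, we can choose disjoint sets of coordinates $A_{j,0}$ and $A_{j,1}$, $1\le j\le L$, each of size $\beta$. Let $A_*$ contain the remaining coordinates.

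Let $\zeta$ be uniform on $\{\pm1\}^p$. Independently, let $Z$ take each value $1,\dots,L$ with probability $1/n$, and the value $0$ otherwise. For $\epsilon\in\{0,1\}^L$, define the $i$-th coordinate of $X$ to be

- $\zeta_i$ if $i\in A_*$;
- $\sqrt n\,\zeta_i$ if $Z\ne0$ and $i\in A_{Z,\epsilon_Z}$;
- zero otherwise.

Then $X$ is centered. Its covariance $\Sigma_\epsilon$ is the coordinate projector on $A_*\cup\bigcup_jA_{j,\epsilon_j}$, which has rank at least $p/2$.

**Moments.** On the range of $\Sigma_\epsilon$, take the real Fourier basis as eigenbasis. Its squared entries are at most $4/p$. Given $Z$, each coordinate $y_i$ in this basis is a Rademacher sum with variance at most
$$4+\frac{4n\beta}p\mathbf 1\{Z\ne0\}\le4+2(n/L)^{2/q}\mathbf 1\{Z\ne0\}.$$
The right side has $L^{q/2}$ norm at most $6$. Khintchine's inequality, $\|\sum_ia_i\zeta_i\|_{L^q}^2\le q\sum_ia_i^2$, gives $(\mathbb E|y_i|^q)^{2/q}\le6q$. The coordinates in the kernel of $\Sigma_\epsilon$ vanish. Hence the law belongs to $\mathcal C_q(36q^2)$.

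**Targets.** Write $\Sigma_\epsilon=\Sigma_0+\sum_j\epsilon_jU_j$, where $U_j$ is the projector on $A_{j,1}$ minus the projector on $A_{j,0}$. Let $a=\min(L,N-1)$. For each value of $(\epsilon_j)_{j>a}$, take the span of $U_1,\dots,U_a$ and $\Sigma_0+\sum_{j>a}\epsilon_jU_j$. This gives $2^{L-a}\le M$ spaces of dimension at most $N$, whose union contains every $\Sigma_\epsilon$. Repeat spaces if necessary to obtain $M$ of them.

**Risk.** The $U_j$ are orthogonal, with $\|U_j\|^2=2\beta/p$. Setting $\tilde\epsilon_j=\langle\tilde\Sigma-\Sigma_0,U_j\rangle/\|U_j\|^2$, we get
$$\|\tilde\Sigma-\Sigma_\epsilon\|^2\ge\frac{2\beta}p\sum_j(\tilde\epsilon_j-\epsilon_j)^2 .$$
Draw $\epsilon$ uniformly. With probability $(1-1/n)^n\ge1/4$, no observation has $Z=j$. Conditionally on this event, $\epsilon_j$ is uniform and independent of the data. Thus $\mathbb E(\tilde\epsilon_j-\epsilon_j)^2\ge1/16$, and the average risk is at least
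$$\frac{L\beta}{8p}\ge\frac1{32}\Big(\frac Ln\Big)^{1-2/q}.$$
Multiplying $X$ by $(K/(36q^2))^{1/4}$ completes the proof. ∎

### B.9 Proof of Proposition 1

Assume $v_V<\infty$. The second term of (4) is square integrable by (5), so $\mathbb E\|P(XX^\top)\|^2<\infty$. After projection by $P$, the two terms of (4) are uncorrelated. For a sample of size $m$, the projected empirical covariance therefore has total variance $a/m+a'/(m(m-1))$, with $a,a'\ge0$ not depending on $m$.

Since $n/b\le900$, this gives $\mathbb E\|P\xi_1\|^2\le Cv_V$. By Lemma 1 and (1), condition (6) holds with $\delta^2=C(\omega(1/n)+v_V)$. Integrate the tail $\lambda^{-3}$ in (9) and use (3). ∎

### B.10 Proof of Proposition 2

Let $X=(n\theta\zeta_1,\zeta_2,\dots,\zeta_n)$, where the $\zeta_i$ are independent signs and $\theta$ is an independent Bernoulli variable with mean $n^{-2}$. Then $\Sigma=I$. In the real Fourier basis, each $y_i$ is, given $\theta$, a Rademacher sum with variance at most $2+2n\theta$. Hence $\mathbb Ey_i^4\le3\,\mathbb E(2+2n\theta)^2\le48$.

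Take $V=\operatorname{span}(I,e_1e_1^\top)$, so that $\Sigma_V^*=I$. We have $(QS)_{11}=0$, and $\mathcal P_+(A)-A$ is positive semi-definite for every $A\in H$. The $(1,1)$ entry of the estimator is therefore at least $S_{11}$.

With probability $n^{-1}(1-n^{-2})^{n-1}\ge1/(2n)$, exactly one observation has $\theta=1$. Then $S_{11}=n$, whether or not the mean is known, and the squared error is at least $(n-1)^2/n$. ∎

## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS* 20.
- Bartz, D., Höhne, J., Müller, K.-R. (2014). Multi-target shrinkage. arXiv:1412.2041.
- Bodnar, T., Gupta, A. K., Parolya, N. (2014). On the strong convergence of the optimal linear shrinkage estimator for large dimensional covariance matrix. *J. Multivariate Anal.* 132.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
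- Braunstein, S. L., Caves, C. M. (1994). Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.* 72.
- Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P. L., Jordan, M. I. (2022). Optimal mean estimation without a variance. *COLT*; arXiv:2011.12433.
- Depersin, J., Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* 50.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* 48.
- Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- Hopkins, S. B., Li, J., Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839.
- Lancewicki, T., Aladjem, M. (2014). Multi-target shrinkage estimation for covariance matrices. *IEEE Trans. Signal Process.* 62.
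- Ledoit, O., Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88.
- Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Littlestone, N., Warmuth, M. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.
- Lugosi, G., Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.
- Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Oriol, B. (2024). Analysis of a multi-target linear shrinkage covariance estimator. arXiv:2405.20086.
- Steinhardt, J. (2018). *Robust Learning: Information Theory and Algorithms*. PhD thesis, Stanford University.
- Thornton, M. A. (2026). Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111.
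- Tong, J., Hu, R., Xi, J., Xiao, Z., Guo, Q., Yu, Y. (2018). Linear shrinkage estimation of covariance matrices using low-complexity cross-validation. arXiv:1810.08360.
- Utpala, S., Sriperumbudur, B. K. (2024). Shrinkage estimation of higher-order Bochner integrals. *Bernoulli* 30.
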